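# CARVI Q-Learning Solves Every Finite Cost-Aware Stochastic Game, with a Stepsize Threshold Sharp to a Factor of π/2

Claude

*Autonomous unpublished manuscript*

## Literature Review: Learning Long-Run Ratios With and Without an Adversary

This paper extends the convergence theorem for CARVI Q-learning (Suttle et al., 2021, Theorem 2) to all finite two-player zero-sum stochastic games. The original theorem concerns a cost-aware Markov decision process (CAMDP), in which one agent maximizes long-run reward divided by long-run cost. It assumes recurrence, gives no rate, and separates the two stepsizes by requiring $\beta_n=o(\alpha_n)$. We show that in general games the relevant measure of separation is

$$\theta=\lim_{n\to\infty}\frac1{\alpha_n}\left(\frac{\alpha_{n+1}}{\beta_{n+1}}-\frac{\alpha_n}{\beta_n}\right).$$

For synchronous sampling and costs in $[c_-,c_+]$, we prove the following.

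- If $\theta>(c_+-c_-)/2$, the ratio estimate converges almost surely in **every** game, with no condition on the transitions (Theorem 1). There is also a finite-time bound on the last iterate (Theorem 2). This addresses, for CARVI Q-learning, a problem left open by Suttle et al. (2021).
- In ergodic games the original stepsize assumption suffices (Theorem 3). This contains the original theorem.
- If $0\le\theta<(c_+-c_-)/\pi$, convergence can fail, even with deterministic transitions (Theorem 4). In particular, it can fail for the usual stepsizes of orders $n^{-a}$ and $n^{-b}$ with $1/2<a<b<1$.

The closest single-agent results concern relative value iteration (RVI). Yu et al. (2025) prove convergence of RVI Q-learning in weakly communicating semi-Markov decision processes, where holding times play the role of costs. Saha et al. (2026) obtain rates under unichain assumptions. For unit costs and weakly communicating models, Kar et al. (2026) give instance-dependent rates, and Zurek and Chen (2026) give a model-free method with optimal sample complexity at high accuracy. Yu and Heidt (2026) treat multichain models by hierarchical decomposition. For zero-sum games with unit costs, Lee (2026) proves last-iterate bounds, assuming that the ergodic equation has a solution. Multichain ratio games with a known model are studied in (Mondal, 2017).

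These learning results do not cover general games. There the value can depend on the initial state, the ergodic equation can be unsolvable, and stationary strategies can be far from optimal, as in the Big Match (Blackwell and Ferguson, 1968). The fast iterate then has no equilibrium to track. Thus neither the two-timescale ODE method (Borkar, 2008) nor contraction arguments (Chandak et al., 2025) apply. To our knowledge, Theorem 1 is the first convergence theorem for a single-loop, model-free ratio algorithm in this generality.

Several of our tools have earlier sources. The reduction of a ratio to a root is that of (Dinkelbach, 1967). Lemma 2 is known in substance (Vigeral, 2010; Sorin and Vigeral, 2016). Lemma 3 combines the noise filter of (Tsitsiklis, 1994) with the total variance idea of (Azar et al., 2013; Li et al., 2024). Lemma 5 is in the spirit of the circle criterion (Zames, 1966), and Corollary 1 adapts the certified policies of (Bai et al., 2020). The ergodicity condition in Theorem 3 is from (Akian et al., 2015).

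We do not determine the exact threshold between $1/\pi$ and $1/2$. Nor do we claim that our rate is optimal: several of the works above obtain faster rates in their narrower settings.

## Maximizing a Ratio Against an Adversary as a Cost-Aware Game

A *cost-aware game* has a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$ and $\mathcal B(s)$, and an initial state $s_{\rm ref}$. Let $\mathcal Z$ be the set of triples $z=(s,a,b)$, and let $d=|\mathcal Z|$. At each stage the players choose actions simultaneously, knowing the history. The triple $z$ yields a reward $r(z)\in[-1,1]$, a cost $c(z)\in[c_-,c_+]\subset(0,1]$, and a next state with law $p(\cdot\mid z)$. The first player maximizes, and the second minimizes,

$$R_N=\frac{\mathbb E\sum_{j=1}^N r(z_j)}{\mathbb E\sum_{j=1}^N c(z_j)}$$

for large $N$. A CAMDP is the case in which each $\mathcal B(s)$ is a singleton.

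For example, let $a$ be a portfolio and $b$ one of several market models. If $r$ and $c$ are the expected excess and shortfall relative to a target return, the objective is a worst-case version of the Omega ratio considered in (Suttle et al., 2021).

Throughout, $\|\cdot\|$ is the maximum norm and $\operatorname{sp}(u)=\max u-\min u$. Inequalities, squares and additions of scalars are entrywise. For $u\in\mathbb R^{\mathcal Z}$, let $\operatorname{val}u(s)$ be the value of the matrix game $u(s,\cdot,\cdot)$. Write $(pW)(z)=\sum_{s'}p(s'\mid z)W(s')$ and

$$Mu=p\operatorname{val}u,\qquad T_\rho u=r-\rho c+Mu.$$

These maps are monotone and nonexpansive, and they commute with adding constants. By Lemma A.1.1, the limits

$$G(\rho)=\lim_{N\to\infty}T_\rho^N0/N,\qquad g(\rho)=\operatorname{val}G(\rho)(s_{\rm ref})$$

exist. Lemma 1 shows that $g$ has a unique root $\rho^*$, which is the long-run value of the ratio game.

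The algorithm is CARVI Q-learning with the maximum over actions replaced by $V_n=\operatorname{val}Q_n$. At step $n$, it draws a next state $s_n'(z)$ for each $z$, with conditional law $p(\cdot\mid z)$ given the past $\mathcal F_n$. It then sets

$$Q_{n+1}(z)=Q_n(z)+\alpha_n\big[r(z)-\rho_nc(z)+V_n(s_n'(z))-V_n(s_{\rm ref})-Q_n(z)\big],\tag{1}$$

$$\rho_{n+1}=\rho_n+\beta_{n+1}V_{n+1}(s_{\rm ref}).\tag{2}$$

The initial values and the stepsizes $\alpha_n\in(0,1]$, $\beta_n>0$ are deterministic, and $\sum\alpha_n=\infty$. Our $\beta_{n+1}$ is the $\beta_n$ of (Suttle et al., 2021). We put

$$t_n=\sum_{k<n}\alpha_k,\quad h_n=\frac{\alpha_n}{\beta_n},\quad \theta_n=\frac{h_{n+1}-h_n}{\alpha_n},\quad \bar c=\frac{c_++c_-}2,\quad \Delta=\frac{c_+-c_-}2 .$$

## Proofs of Theoretical Results

We first identify the target of the algorithm and describe the iteration without noise.

**Lemma 1.** *The function $g$ has a unique root $\rho^*$, and $|\rho^*|\le1/c_-$. For every $\varepsilon>0$, the maximizer has a strategy that guarantees $R_N\ge\rho^*-\varepsilon$ for all large $N$. The minimizer has one that guarantees $R_N\le\rho^*+\varepsilon$ for all large $N$.*

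*Proof.* Raising $\rho$ by $x>0$ lowers every stage payoff $r-\rho c$ by an amount in $[c_-x,c_+x]$. It therefore lowers $g$ by such an amount. Since $|g(0)|\le1$, the first claim follows. For the rest, apply Lemma A.1.2 to $\eta=r-\rho^*c$ and use $R_N-\rho^*=\mathbb E\sum\eta(z_j)/\mathbb E\sum c(z_j)$. □

We keep the notation $\eta=r-\rho^*c$. Define $\bar U_0=0$ and $\bar U_{n+1}=(1-\alpha_n)\bar U_n+\alpha_nT_{\rho^*}\bar U_n$.

**Lemma 2.** *For each $\rho$, every solution of $u_{n+1}=(1-\alpha_n)u_n+\alpha_nT_\rho u_n$ satisfies $u_n/t_n\to G(\rho)$. There are $B<\infty$ and $\gamma\in(0,1]$, depending only on the game, such that*

$$|\operatorname{val}\bar U_n(s_{\rm ref})|\le B(1+t_n)^{1-\gamma}\quad\text{for all }n.\tag{3}$$

*One can take $\gamma=1$ if in each state one player has a single action, and hence in every CAMDP. If $T_{\rho^*}q=q$ for some $q$, one can take $\gamma=1$ and $B=\operatorname{sp}(q)$.*

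*Proof.* By nonexpansiveness we may assume $u_0=0$. Let $J_n$ be a sum of independent Bernoulli variables with means $\alpha_0,\dots,\alpha_{n-1}$. We claim that

$$\|u_n-T_\rho^N0\|\le\|r-\rho c\|\,\mathbb E|J_n-N|.$$

This holds if $n=0$ or $N=0$. It follows in general by induction from

$$\|u_{n+1}-T_\rho^N0\|\le(1-\alpha_n)\|u_n-T_\rho^N0\|+\alpha_n\|u_n-T_\rho^{N-1}0\|.$$

For $N=\lceil t_n\rceil$ we have $\mathbb E|J_n-N|\le1+\sqrt{t_n}$. Lemma A.1.1 and $g(\rho^*)=0$ now give the limit and (3).

If in each state one player has a single action, $T_{\rho^*}$ is piecewise affine. By Lemma A.2.1, the recursion then has a solution $q+t_nG(\rho^*)$, so the left side of (3) is at most $2\|q\|$. In the last case, shift the fixed point so that $\|q\|=\operatorname{sp}(q)/2$, and use $\|\bar U_n-q\|\le\|q\|$. □

We next control the sampling noise. Set

$$x_n=\rho_n-\rho^*,\quad y_n=V_n(s_{\rm ref}),\quad S_n=\sum_{k<n}\alpha_ky_k,\quad U_n=Q_n+S_n,\quad W_n=\operatorname{val}U_n.$$

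With $\xi_{n+1}(z)=W_n(s_n'(z))-(pW_n)(z)$, update (1) becomes

$$U_{n+1}=(1-\alpha_n)U_n+\alpha_n(r-\rho_nc+pW_n+\xi_{n+1}).\tag{4}$$

The noise $\xi_{n+1}$ can be of order $t_n$.

Let $\pi=(\pi_k)$ and $\sigma=(\sigma_k)$ be sequences of maps from states to mixed actions of the two players. Call $\pi$ *greedy* if each $\pi_k(\cdot\mid s)$ is optimal in the matrix game $Q_k(s,\cdot,\cdot)$, and likewise for $\sigma$. Define the stochastic matrices

$$P_k\big(z,(s',a,b)\big)=p(s'\mid z)\pi_k(a\mid s')\sigma_k(b\mid s'),\qquad L_k=(1-\alpha_k)I+\alpha_kP_k,$$

and consider the linear recursion

$$u_m=U_m,\qquad u_{k+1}=L_ku_k+\alpha_k(r-\rho_kc).\tag{5}$$

Let $\operatorname{err}(m,n)$ be the least $E\ge0$ such that, for all $m\le k\le n$,

- $U_k\le u_k+E$ whenever $\pi$ is greedy and $\sigma$ is arbitrary;
- $U_k\ge u_k-E$ whenever $\sigma$ is greedy and $\pi$ is arbitrary.

This definition is pathwise, so the arbitrary sequence may depend on the whole run. Since each $L_k$ is stochastic, $\operatorname{err}(0,n)\le\operatorname{err}(0,m)+\operatorname{err}(m,n)$. Also, if $K\ge1+\|Q_0\|$ and $|\rho_j|\le K$ for $j<k$, then

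$$\|U_k\|,\ \|u_k\|\le K(1+2t_k).\tag{6}$$

Let $m_0=0$, and for $i\ge1$ let $m_i$ be the first $n$ with $t_n\ge2^i$.

**Lemma 3.** *Let $\alpha_n$ be nonincreasing. Fix $i$, let $K\ge1+\|Q_0\|$ be $\mathcal F_{m_i}$-measurable, and let $\tau=\inf\{n:|\rho_n|>K\}$. Put*

$$e_i=\frac{\operatorname{err}(m_i,\min\{m_{i+1},\tau\})}{2^iK},$$

*with $e_i=0$ if $\tau\le m_i$. For a numerical constant $C$ and every $\delta\in(0,1)$,*

$$\mathbb P\Big(e_i>C\sqrt{2^i\alpha_{m_i}\log(6d/\delta)}\Big)\le\delta .$$

*Proof.* Condition on $\mathcal F_{m_i}$ and assume $\tau>m_i$. Write

$$m=m_i,\quad\bar\alpha=\alpha_m,\quad T=2^{i+2},\quad R=4KT,\quad\ell=\log(6d/\delta),\quad\varepsilon=\sqrt{T\bar\alpha\ell}.$$

For $k\le\min\{m_{i+1},\tau\}$ we have $t_k\le T$, so (6) gives $\|U_k\|,\|u_k\|\le R$. It suffices to bound the error by $24\varepsilon R$ with probability at least $1-\delta$. This is trivial if $\varepsilon>1/8$, so assume $\varepsilon\le1/8$. Replace $\xi_{k+1}$ by zero for $k\ge\tau$.

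*Concentration.* For $m\le j<k\le m_{i+1}$, put $\omega_{jk}=\alpha_j\prod_{l=j+1}^{k-1}(1-\alpha_l)\le\bar\alpha$. Define

$$w_k=\sum_{j=m}^{k-1}\omega_{jk}\xi_{j+1},\qquad v_k=\sum_{j=m}^{k-1}\omega_{jk}\,\mathbb E[\xi_{j+1}^2\mid\mathcal F_j].$$

Let $\lambda=\varepsilon/(R\bar\alpha)$ and $\zeta_k=\max_z\big(\lambda|w_k(z)|-\lambda^2\bar\alpha v_k(z)\big)^+$. By definition,

$$|w_k|\le\frac\varepsilon Rv_k+\frac{R\bar\alpha}\varepsilon\zeta_k.\tag{7}$$

Since $|\lambda\omega_{jk}\xi_{j+1}|\le1$, Lemma A.3.1 gives $\mathbb Ee^{\zeta_k}\le1+2d$. By Jensen's inequality, the $\alpha_k$-weighted mean of the $\zeta_k$ satisfies the same bound. Markov's inequality then gives, with probability at least $1-\delta/2$,

$$\sum_{k=m}^{m_{i+1}-1}\alpha_k\zeta_k\le T\ell.$$

Summation by parts gives $\|w_k\|\le2\max_{m\le l<k}\|\sum_{j=m}^l\alpha_j\xi_{j+1}\|$. By Lemma A.3.2, we have $\max_k\|w_k\|\le6\varepsilon R$ with probability at least $1-\delta/2$. Assume that both events occur.

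*Total variance.* Fix $m\le n\le\min\{m_{i+1},\tau\}$, a greedy $\pi$, and any $\sigma$. For a sequence of vectors $\phi_k$, write

$$\langle\phi\rangle=\sum_{k=m}^{n-1}\alpha_kL_{n-1}\cdots L_{k+1}P_k\phi_k.$$

Define $H_m=(U_m+R)^2$ and $H_{k+1}=(1-\alpha_k)H_k+\alpha_kp[(W_k+R)^2]$.

The vector $H_k-v_k$ is a convex combination of $(U_m+R)^2$ and the vectors $(pW_j+R)^2$, the latter with weights $\omega_{jk}$. By (4), the same combination without the squares differs from $U_k+R$ by at most $|w_k|+2K$. Jensen's inequality and $0\le U_k+R\le2R$ yield

$$H_k\ge v_k+(U_k+R)^2-4R(|w_k|+2K).$$

Because $\pi$ is greedy, the mean of $U_k(s,\cdot,\cdot)+R$ under $\pi_k$ and $\sigma_k$ is at least $W_k(s)+R\ge0$. Thus $p[(W_k+R)^2]\le P_k[(U_k+R)^2]$, and

$$H_{k+1}\le L_kH_k+\alpha_kP_k\big(-v_k+4R|w_k|+8RK\big).$$

Iterate this inequality. Since $H_n\ge0$ and $H_m\le4R^2$, we obtain $\langle v\rangle\le8R^2+4R\langle|w|\rangle$. Now (7) gives

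$$\langle|w|\rangle\le8\varepsilon R+4\varepsilon\langle|w|\rangle+\varepsilon R,$$

so $\langle|w|\rangle\le18\varepsilon R$.

*Comparison.* Since $pW_k\le P_kU_k$, equation (4) gives

$$U_{k+1}-w_{k+1}\le L_k(U_k-w_k)+\alpha_k(r-\rho_kc+P_kw_k).$$

Hence $U_n\le u_n+\|w_n\|+\langle|w|\rangle\le u_n+24\varepsilon R$. For the opposite inequality, change all signs and exchange the players. This leaves the two events unchanged. □

The next lemma reduces the algorithm to one scalar inequality. Put $X_n=\sum_{k<n}\alpha_kx_k$ and $A_n=\sum_{k<n}\alpha_k|x_k|$.

**Lemma 4.** *For every $n$,*

$$\|U_n-\bar U_n+\bar cX_n\|\le\Delta A_n+\|Q_0\|+\operatorname{err}(0,n)\tag{8}$$

*and*

$$\Big|h_nx_n-\sum_{k<n}\alpha_k(\theta_k-\bar c)x_k\Big|\le\Delta A_n+E_n^0,\tag{9}$$

*where*

$$E_n^0=h_0|x_0|+2\|Q_0\|+\max_{k\le n}|\operatorname{val}\bar U_k(s_{\rm ref})|+\operatorname{err}(0,n)+\max_{k<n}|x_k|.$$

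*Proof.* Given $\pi$ and $\sigma$, let $u$ solve (5) with $m=0$. Let $\bar u_0=0$ and $\bar u_{k+1}=L_k\bar u_k+\alpha_k\eta$. The $L_k$ are stochastic and $|c-\bar c|\le\Delta$, so

$$\|u_n-\bar u_n+\bar cX_n\|\le\Delta A_n+\|Q_0\|.\tag{10}$$

Take $\pi$ greedy, and take $\sigma_k$ optimal in the matrix games of $\bar U_k$. Then $P_k\bar U_k\le M\bar U_k$, so $\bar u_n\le\bar U_n$ by induction. Together with (10) and $U_n\le u_n+\operatorname{err}(0,n)$, this proves the upper bound in (8). The lower bound is symmetric.

By (2), $h_k(x_k-x_{k-1})=\alpha_ky_k$ for $k\ge1$. Summing gives

$$h_nx_n-\sum_{k<n}\alpha_k(\theta_k-\bar c)x_k=S_{n+1}+\bar cX_n+h_0x_0-\alpha_0y_0.$$

Put $b_k=S_k+\bar cX_k$ and $f_k=W_k(s_{\rm ref})+\bar cX_k$. Since $y_k=W_k(s_{\rm ref})-S_k$, we have $b_0=0$ and

$$b_{k+1}=(1-\alpha_k)b_k+\alpha_k(f_k+\bar cx_k),\qquad S_{n+1}+\bar cX_n=(1-\alpha_n)b_n+\alpha_nf_n.$$

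Therefore $|S_{n+1}+\bar cX_n|\le\max_{k\le n}|f_k|+\max_{k<n}|x_k|$. Bounding $f_k$ by (8) proves (9). □

**Lemma 5.** *Let $\theta\in(\Delta,\infty]$ and $0<\lambda<\min\{c_-,\theta-\Delta\}$. There are a neighborhood $\Theta$ of $\theta$ and constants $h_*,C$, depending only on $c_-,c_+,\theta,\lambda$, with the following property. Suppose $\theta_k\in\Theta$ and $h_k\ge h_*$ for $k\ge n_0$. Let $E_n\ge0$ be nondecreasing, and suppose that for $n_0\le n\le n_1$,*

$$\Big|h_nx_n-\sum_{k=n_0}^{n-1}\alpha_k(\theta_k-\bar c)x_k\Big|\le\Delta\sum_{k=n_0}^{n-1}\alpha_k|x_k|+E_n.$$

*Put $\Pi_{k,n}=\prod_{j=k}^{n-1}(1-\lambda\alpha_j/h_{j+1})$. Then, for $n_0\le n\le n_1$,*

$$|x_n|\le C\Big[\frac{E_{n_0}}{h_{n_0}}\Pi_{n_0,n}+\sum_{k=n_0}^{n-1}\frac{E_{k+1}-E_k}{h_{k+1}}\Pi_{k+1,n}\Big].\tag{11}$$

*In particular, if $E_n=E+\varepsilon t_n$, then*

$$|x_n|\le C\big[(E_{n_0}/h_{n_0})\Pi_{n_0,n}+\varepsilon/\lambda\big].\tag{12}$$

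*Proof.* All sums in this proof run over $n_0\le k<n$. We construct $D_n$ with $D_{n_0}=E_{n_0}$, $h_n|x_n|\le CD_n$, and

$$D_{n+1}\le\Big(1+\frac{\alpha_n(\theta_n-\lambda)}{h_n}\Big)D_n+E_{n+1}-E_n.\tag{13}$$

Dividing (13) by $h_{n+1}=h_n+\alpha_n\theta_n$ and iterating gives (11). The sum in (11) telescopes when $E_{k+1}-E_k=\varepsilon\alpha_k$, which gives (12).

If $\theta>\bar c$, take $\Theta=(\bar c,\infty]$ and $D_n=E_n+\sum\alpha_k(\theta_k-c_-)|x_k|$. Since $\bar c-\Delta=c_-$, the hypothesis gives $h_n|x_n|\le D_n$, and (13) follows.

If $\theta\le\bar c$, take $\Theta=[\theta-\epsilon,\theta+\epsilon]$ for a small $\epsilon>0$. Put $\kappa=\bar c-\theta\ge0$, $b=\Delta+\epsilon$, and

$$\tilde X_n=\sum\alpha_kx_k,\qquad Y_n=E_n+b\sum\alpha_k|x_k|,\qquad D_n=\big(\kappa b\tilde X_n^2+Y_n^2\big)^{1/2}.$$

The hypothesis gives $|h_nx_n+\kappa\tilde X_n|\le Y_n$. Hence

$$h_n|x_n|\le(1+\sqrt{\kappa/b})D_n,\qquad \kappa\tilde X_nx_n\le Y_n|x_n|-h_nx_n^2.$$

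Let $\tilde h_n=h_n-(\kappa+b)/2$, which is positive for large $h_*$. Using $\alpha_n\le1$,

$$\begin{aligned}
\kappa b(\tilde X_n+\alpha_nx_n)^2+(Y_n+\alpha_nb|x_n|)^2
&\le D_n^2+2\alpha_nb\big(2Y_n|x_n|-\tilde h_nx_n^2\big)\\
&\le D_n^2+2\alpha_nbY_n^2/\tilde h_n\\
&\le(1+\alpha_nb/\tilde h_n)^2D_n^2.
\end{aligned}$$

By the triangle inequality, $D_{n+1}\le(1+\alpha_nb/\tilde h_n)D_n+E_{n+1}-E_n$. Since $\lambda<\theta-\Delta$, we have $bh_n/\tilde h_n\le\theta_n-\lambda$ when $\epsilon$ is small and $h_*$ is large. This proves (13). □

**Theorem 1.** *Let $\alpha_n$ be nonincreasing, with $\sum\alpha_n=\sum\beta_n=\infty$ and $\sum\alpha_n^2<\infty$. Suppose that*

$$\theta_n\to\theta\in\Big(\frac{c_+-c_-}2,\ \infty\Big].$$

*Then, in every finite cost-aware game and from every initial condition, $\rho_n\to\rho^*$ and $Q_n/t_n\to G(\rho^*)$ a.s.*

*Proof.* Since $h_n\to\infty$, we can fix $\lambda$ and a deterministic $n_0$ satisfying the stepsize conditions of Lemma 5. The products $\Pi_{n_0,n}$ tend to zero, because $\alpha_j/h_{j+1}\ge\beta_{j+1}$.

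Let $\Lambda\ge1$ be a constant chosen below. Take $i_0$ so large that $m:=m_{i_0}\ge n_0$ and $2^{i_0}\ge\Lambda$. Put

$$K_0=1+\|Q_0\|+\max_{k\le m}|\rho_k|,\qquad K=\Lambda K_0.$$

Define $\tau$ and $e_i$, $i\ge i_0$, as in Lemma 3. The constants $C,C'$ below are deterministic and do not depend on $\Lambda$ or $i_0$.

Lemma 3 gives $\mathbb Ee_i^2\le C2^i\alpha_{m_i}$. For $i\ge2$, monotonicity gives

$$2^{i-2}\alpha_{m_i}\le\sum_{k=m_{i-1}}^{m_i-1}\alpha_k^2.$$

Thus $\sum_{i\ge i_0}\mathbb Ee_i^2$ is finite and tends to zero as $i_0\to\infty$. It follows that the event

$$\Omega_{i_0}=\Big\{\sup_{i\ge i_0}e_i\le1/\Lambda,\ \ e_i\to0\Big\}$$

has probability tending to one as $i_0\to\infty$.

Work on this event, and let $n\le\tau$. Using (6) up to time $m$ and subadditivity afterwards,

$$\operatorname{err}(0,n)\le2K_0\big(1+2t_{\min\{m,n\}}\big)+K\sum_{i\ge i_0:\ m_i<n}2^ie_i\le CK_0(1+t_n).\tag{14}$$

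We also have $\|\bar U_n\|\le\|\eta\|t_n$. Moreover, $\max_{k<n}|x_k|\le CK_0(1+t_n)$, because $t_n\ge\Lambda$ when $n>m$.

Move the terms with $k<n_0$ in (9) into the error term. Lemma 5 then applies with $E_n=CK_0(1+t_n)$, and (12) gives $|x_n|\le C'K_0$ for $n_0\le n\le\tau$. Choosing $\Lambda>C'+|\rho^*|$ forces $\tau=\infty$.

So $x_n$ is bounded. Since $e_i\to0$, the first inequality in (14) gives $\operatorname{err}(0,n)=o(t_n)$. By (3), $E_n^0=o(t_n)$. For every $\varepsilon>0$, Lemma 5 therefore applies with $E_n=E+\varepsilon t_n$ for some finite $E$. By (12), $x_n\to0$.

Now (8) gives $U_n-\bar U_n=o(t_n)$, and in particular $W_n(s_{\rm ref})=o(t_n)$. Since $|S_n|\le\max_{k<n}|W_k(s_{\rm ref})|$, Lemma 2 gives $Q_n/t_n\to G(\rho^*)$. Letting $i_0\to\infty$ shows that these conclusions hold a.s. □

The iterates also provide strategies for long finite games. Fix a greedy $\pi$. Mark each $k<n$ independently with probability $\alpha_k$, list the marks as $k_1>\dots>k_J$, and put $k_0=n$. The *replay strategy* uses $\pi_{k_{j-1}}$ at each stage $j\le J+1$ and is arbitrary afterwards.

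**Corollary 1.** *Under the assumptions of Theorem 1, a.s. the replay strategy guarantees $R_{\lceil t_n\rceil}\ge\rho^*-o(1)$, uniformly over the opponent's strategies. The symmetric statement holds for the minimizer.*

*Proof.* Condition on the run of the algorithm, and reveal $k_{j-1}$ to the opponent before stage $j$. This can only help the opponent. Marks below $k_{j-1}$ are independent of the past. Minimizing $\mathbb E\sum_{j\le J}\eta(z_j)$ is therefore a finite-horizon decision problem on pairs (index, state), and it has an optimal response of the form $\sigma_k(\cdot\mid s)$.

Conditioning on whether $k$ is marked shows that the expected payoffs satisfy the recursion for $\bar u$ in Lemma 4. By (10) and the greediness of $\pi$,

$$\mathbb E\sum_{j\le J}\eta(z_j)\ge W_n(s_{\rm ref})-c_+A_n-\|Q_0\|-\operatorname{err}(0,n).$$

The right side is $o(t_n)$ by the proof of Theorem 1. Replacing $J$ by $\lceil t_n\rceil$ changes the left side by at most $\|\eta\|(1+\sqrt{t_n})$. Divide by the expected total cost, which is at least $c_-t_n$. □

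**Theorem 2.** *Let $\theta\in(\Delta,\infty)$, and let (3) hold with $0<\gamma<\mu:=\min\{c_-,\theta-\Delta\}/\theta$. There are constants $T_0,C$, depending only on $c_-,c_+,\theta,\gamma$, with the following property. Run (1)–(2) from $Q_0=0$, $\rho_0=0$ with*

$$\alpha_k=\alpha,\qquad\beta_k=\frac{\alpha}{\theta(T_0+k\alpha)}.$$

*If $n\alpha\ge1$ and $\varepsilon:=\alpha\sqrt{n\log(6d/\delta)}\le1/C$, then with probability at least $1-\delta$,*

$$|\rho_n-\rho^*|\le C\Big[\frac{1+B}{(n\alpha)^\gamma}+\alpha\sqrt{n\log(6d/\delta)}\Big].$$

*Proof.* Here $h_k=\theta(T_0+t_k)$ and $\theta_k=\theta$. Put $\mu'=(\gamma+\mu)/2$. For large $T_0$, Lemma 5 applies with $n_0=0$ and $\lambda=\theta\mu'$.

Let $K\ge1$ be a constant, and let $I$ be the largest $i$ with $m_i<n$. Then $2^I\le n\alpha$. Apply Lemma 3 to each $i\le I$ with failure probability $2^{i-I-1}\delta$. With probability at least $1-\delta$, all these $e_i$ are at most a numerical multiple of $\varepsilon$. Hence

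$$\operatorname{err}(0,k)\le C_1K\varepsilon(1+t_k),\qquad k\le\min\{n,\tau\}.$$

If $T_0\ge K$ and $K\varepsilon\le1$, then $E_k^0\le C_2(T_0+t_k)$ in this range, and (12) gives $|x_k|\le C_3$. The constants $C_2,C_3$ do not depend on $K$ or $T_0$. Fix $K>C_3+1/c_-$, and then fix $T_0$. It follows that $\tau>n$.

We may now use (11) with $E_k=C+B(T_0+t_k)^{1-\gamma}+C\varepsilon t_k$. Comparison with an integral gives

$$\Pi_{k,n}\le C\Big(\frac{T_0+t_k}{T_0+t_n}\Big)^{\mu'}.$$

The initial term in (11) is thus at most $C(1+B)t_n^{-\mu'}$. The linear part of $E_k$ contributes at most $C\varepsilon$. The remaining part contributes at most

$$CB(T_0+t_n)^{-\mu'}\sum_{k<n}\alpha(T_0+t_k)^{\mu'-\gamma-1}\le CBt_n^{-\gamma}.\qquad\square$$

The choice $\alpha=n^{-(1+2\gamma)/(2+2\gamma)}$ gives the rate $n^{-\gamma/(2+2\gamma)}$. By Lemma 2, this is a polynomial rate in every game. In CAMDPs and turn-based games, taking $\theta=\bar c$ gives every exponent below $c_-/(3c_-+c_+)$. In these cases the stepsizes require no knowledge of the transitions, which enter the bound only through $B$.

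We now recover the original theorem. Call a game *ergodic* if every solution of $Mu=u$ is constant. A CAMDP in which each deterministic stationary policy has one recurrent class is ergodic, because $Mu=u$ makes $\operatorname{val}u$ harmonic for a policy that is greedy for $u$. This includes the recurrent setting of (Suttle et al., 2021).

**Theorem 3.** *Suppose that the game is ergodic, $\sum\alpha_n=\sum\beta_n=\infty$, $\sum\alpha_n^2<\infty$, and $\beta_{n+1}=o(\alpha_n)$. Then a.s. $\rho_n\to\rho^*$, and $Q_n$ converges to the set*

$$\{q:\ T_{\rho^*}q=q,\ \operatorname{val}q(s_{\rm ref})=0\}.$$

*Proof.* By compactness and positive homogeneity of $M$, ergodicity gives

$$\operatorname{sp}(u)\le C\|Mu-u\|.\tag{15}$$

For $\epsilon\in(0,1)$, the solution of $q=r-\rho c+(1-\epsilon)Mq$ satisfies $\|Mq-q\|\le2\|r-\rho c\|$. Use (15), subtract constants, and let $\epsilon\to0$ along a subsequence. This gives $q^\rho$ with $\|q^\rho\|\le C(1+|\rho|)$ such that $T_\rho q^\rho-q^\rho$ is constant. The constant must be $g(\rho)$.

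Put $K_n=1+\max_{k\le n}(|\rho_k|+\|Q_k\|)$, $w_0=0$, and $w_{n+1}=(1-\alpha_n)w_n+\alpha_n\xi_{n+1}$. The martingale $\sum\alpha_k\xi_{k+1}/K_k$ converges a.s. The vector $w_n$ is the sum of its increments with weights $K_k\prod_{j=k+1}^{n-1}(1-\alpha_j)$. These weights are nondecreasing in $k$, are at most $K_n$, and tend to zero for fixed $k$. Summation by parts gives $w_n=o(K_n)$.

Fix $T\ge1$. For large $n$, choose $m$ with $t_n-t_m\in[T,T+1]$. By (2), $\rho_k-\rho_n=o(K_n)$ uniformly on $[m,n]$. On $\mathbb R^{\mathcal Z}\times\mathbb R$, consider the nonexpansive map

$$F(u,S)=\big(T_{\rho_n}u,\ \operatorname{val}u(s_{\rm ref})\big)-g(\rho_n).$$

The points $Y_k=(U_k-w_k,S_k)-t_kg(\rho_n)$ satisfy

$$Y_{k+1}=(1-\alpha_k)Y_k+\alpha_k\big(FY_k+o(K_n)\big),\qquad m\le k<n.$$

They therefore stay within $o(K_n)$ of the exact iteration started at $Y_m$. Every constant shift of $(q^{\rho_n},\operatorname{val}q^{\rho_n}(s_{\rm ref})-g(\rho_n))$ is a fixed point of $F$, and one of these is within $CK_n$ of $Y_m$. Lemma A.2.2 gives $\|FY_n-Y_n\|\le(C/\sqrt T+o(1))K_n$. Since $T$ is arbitrary,

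$$T_{\rho_n}Q_n-Q_n=g(\rho_n)+o(K_n),\qquad y_n=g(\rho_n)+o(K_n).\tag{16}$$

By (15) and (16), $\|Q_n\|\le C(1+|\rho_n|)+o(K_n)$. Hence $K_n=O(1+\max_{k\le n}|x_k|)$. The slope bound in the proof of Lemma 1, together with (2) and (16), gives

$$(1+c_-\beta_n)|x_n|\le|x_{n-1}|+\beta_n\,o(K_n).$$

For large $n$, this is impossible when $|x_n|=\max_{k\le n}|x_k|\ge1$. Thus $K_n$ is bounded. The same inequality and $\sum\beta_n=\infty$ give $x_n\to0$. By (16), every limit point of $Q_n$ lies in the stated set. □

Our last result shows that the stronger separation in Theorem 1 is necessary up to a factor of $\pi/2$.

**Theorem 4.** *Let $0<c_-<c_+\le1$. Suppose $\alpha_n<1/3$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n=o(\alpha_n)$, and*

$$\theta_n\to\theta\in\Big[0,\ \frac{c_+-c_-}\pi\Big).$$

*There are a finite game, with deterministic transitions and costs in $[c_-,c_+]$, and an affine space of initial conditions $(Q_0,\rho_0)$, such that $\rho_n\not\to\rho^*$ from Lebesgue-almost every point of that space.*

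*Proof.* We use a chain of Big Match games to impose a cost profile on the timescale $\log t_n$. The profile is chosen to make the update of $\rho_n$ unstable.

*Step 1: the costs.* For a bounded $f$ on $[0,\infty)$, put

$$F_f(w)=\theta\Big(1-\frac1w\Big)+\int_0^\infty e^{-wx}f(x)\,dx,\qquad\operatorname{Re}w>0.$$

Since $\theta<2\Delta/\pi$, we can choose $w_0>1$ and $\ell>0$ with $1-2e^{-w_0\ell}=\pi\theta w_0/(2\Delta)$. Let

$$f(x)=\bar c-\Delta\operatorname{sgn}(\ell-x)\operatorname{sgn}(\cos\omega x)\in[c_-,c_+].$$

The periodic function $e^{-\mathrm ix}\operatorname{sgn}(\cos x)$ has mean $2/\pi$. Hence, as $\omega\to\infty$,

$$F_f(\mathrm i\omega+w)\to\theta-\frac{2\Delta}\pi\cdot\frac{1-2e^{-w\ell}}w$$

locally uniformly in $\operatorname{Re}w>0$. The limit is nonconstant and vanishes at $w_0$. By Hurwitz's theorem, we can fix $\omega$ so that $F_f$ has an isolated zero with real part greater than one.

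For an integer $\nu$, put $m=\nu^2$ and $c_i=f(i/\nu)$ for $0\le i\le m$. Let $f_\nu(x)=\mathbb E\,c_{\min\{N,m\}}$, where $N$ is Poisson with mean $\nu x$. As $\nu\to\infty$, $f_\nu\to f$ boundedly and almost everywhere. Applying Hurwitz's theorem again, we fix $\nu$ and $w$ with

$$F_{f_\nu}(w)=0,\qquad\operatorname{Re}w>1.\tag{17}$$

*Step 2: the game.* The states are the integer pairs $(i,j)$ with $0\le i\le m$ and $|j|\le i$. Let $s_{\rm ref}=(0,0)$ and $\epsilon=1/(\nu+1)$. The cost at $(i,j)$ is $c_i$. For $i<m$, the minimizer chooses $b\in\{-1,1\}$, and the maximizer has two actions:

- *stay* gives reward $\epsilon(j/\nu-b)$ and leaves the state unchanged;
- *go* gives reward $\epsilon j/\nu$ and moves to $(i+1,j+b)$.

Each state $(m,j)$ is absorbing, with one action per player and reward $\epsilon j/\nu$.

Let $\mathcal E_n$ be the affine space of pairs $(Q,\rho)$ with $\rho$ arbitrary and

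$$\begin{aligned}
Q((i,j),\text{stay},b)&=u(i)+\epsilon j(t_n+1)/\nu-\epsilon b,\\
Q((i,j),\text{go},b)&=u'(i)+\epsilon j(t_n+1)/\nu+\epsilon bt_n/\nu,\\
Q((m,j))&=u(m)+\epsilon j(t_n+1)/\nu.
\end{aligned}$$

Its coordinates are $(u,u',\rho)\in\mathbb R^{2m+2}$. Write $V_n(i)=V_n((i,0))$. Substitution in (1) shows that the algorithm maps $\mathcal E_n$ into $\mathcal E_{n+1}$, with

$$\begin{aligned}
u_{n+1}(i)&=(1-\alpha_n)u_n(i)+\alpha_n[V_n(i)-\rho_nc_i-y_n],\\
u'_{n+1}(i)&=(1-\alpha_n)u'_n(i)+\alpha_n[V_n(i+1)-\rho_nc_i-y_n].
\end{aligned}$$

Put $s_n=\nu+t_n$. Playing *go* with probability $\nu/s_n$ removes the dependence on $b$. If $|u_n(i)-u_n'(i)|\le\epsilon s_n/\nu$, the minimizer can also equalize the two rows. In that case

$$V_n(i)=u_n(i)+\frac\nu{s_n}\big(u_n'(i)-u_n(i)\big).\tag{18}$$

In particular, $(u,u',\rho)=0$ is a trajectory, and $y_n=0$ along it. Lemma 2 then gives $g(0)=0$, so $\rho^*=0$.

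*Step 3: the linear system.* Imposing (18) for all $i<m$ makes the recursion linear in $(u,u',\rho)$. For $i<m$, define

$$D_n(i)=\frac{u_n(i+1)-u_n(i)}{s_n},\quad e_n(i)=u_n'(i)-u_n(i+1),\quad q_n(i)=\nu\Big(D_n(i)+\frac{e_n(i)}{s_n}\Big).$$

Set $D_n(m)=q_n(m)=0$, so that $V_n=u_n+q_n$. The vector $Z_n=(D_n,e_n,y_n,\rho_n)$ determines $(u_n,u_n',\rho_n)$. With $\epsilon_n=\alpha_n/s_{n+1}$, the linear system consists of (2) and

$$\begin{aligned}
D_{n+1}(i)&=D_n(i)+\epsilon_n\big[q_n(i+1)-q_n(i)-(c_{i+1}-c_i)\rho_n-D_n(i)\big],\\
e_{n+1}(i)&=(1-\alpha_n)e_n(i)+\alpha_n(c_{i+1}-c_i)\rho_n,\\
y_{n+1}&=(1-\alpha_n)y_n+\alpha_n[q_n(0)-c_0\rho_n]+q_{n+1}(0)-q_n(0).
\end{aligned}\tag{19}$$

Here $q_{n+1}(0)-q_n(0)=O\big(\epsilon_n\|(D_n,e_n,\rho_n)\|\big)$.

Put $\varrho_n=\rho_n+(1-\alpha_n)y_n/h_n$. Since $h_n\to\infty$, we have $\varrho_n=\rho_n+o(\|Z_n\|)$. By (2), $\varrho_{n+1}=\rho_n+y_{n+1}/h_{n+1}$. Using (19) and $1/h_n-1/h_{n+1}=\beta_n\theta_n/h_{n+1}$, we obtain

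$$\varrho_{n+1}=\varrho_n+\beta_n\big[\nu D_n(0)-c_0\varrho_n+o(\|Z_n\|)\big].\tag{20}$$

Also, $h_n/t_n\to\theta$, so $\epsilon_n/\beta_n\to\theta$. The limiting equations are therefore

$$\begin{aligned}
\dot D(i)&=\nu\big(D(i+1)-D(i)\big)-(c_{i+1}-c_i)\varrho-D(i),\\
\theta\dot\varrho&=\nu D(0)-c_0\varrho.
\end{aligned}\tag{21}$$

Write them as $\dot Y=\mathsf AY$. If $\theta>0$, then $Y=(D,\varrho)$. If $\theta=0$, then $Y=D$, and $\varrho=\nu D(0)/c_0$ is substituted in the first equation.

The matrix $\mathsf A$ has the eigenvalue $w-1$. To see this, let $\psi$ solve

$$w\psi(i)=\nu\big(\psi(i+1)-\psi(i)\big)-c_i\quad(i<m),\qquad w\psi(m)=-c_m.$$

This is the resolvent equation of a Poisson process stopped at $m$, so $\psi(0)=-\int_0^\infty e^{-wx}f_\nu(x)\,dx$. Take $D(i)=\psi(i+1)-\psi(i)$ and $\varrho=1$. The first right side in (21) is then $(w-1)D(i)$. The second is $w\psi(0)$, which equals $\theta(w-1)$ by (17).

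*Step 4: unbounded solutions.* Let $Y_n$ be the corresponding part of $(D_n,\varrho_n)$. Consider the region defined by

$$\|(e_n,y_n)\|\le K\|Y_n\|$$

and, when $\theta=0$, also by $|\tilde\varrho_n|\le\delta\|Y_n\|$, where $\tilde\varrho_n=\varrho_n-\nu D_n(0)/c_0$ and $0<\delta\le1$. In this region, (19) and (20) give

$$Y_{n+1}=Y_n+\epsilon_n\big[\mathsf AY_n+(O(\delta)+o(1))\|Y_n\|\big],\tag{22}$$

$$\|(e_{n+1},y_{n+1})\|\le\big[(1-\alpha_n)K+\alpha_n(C+o(1))\big]\|Y_n\|,$$

where $C$ does not depend on $K$ or $\delta$. Fix $K>2C$. When $\theta=0$, we have $\epsilon_n=o(\beta_n)$, and so also

$$|\tilde\varrho_{n+1}|\le\big[(1-c_0\beta_n)\delta+o(\beta_n)\big]\|Y_n\|.$$

Since $\|Y_{n+1}\|\ge(1-O(\epsilon_n))\|Y_n\|$ and $\epsilon_n=o(\alpha_n)$, the region is forward invariant for large $n$.

Split $Y=Y^++Y^-$ according to the eigenvalues of $\mathsf A$ with positive and nonpositive real part. The first subspace is nonzero by Step 3. In suitable Euclidean norms there are $0<\mu_2<\mu_1$ such that, for large $n$,

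$$|(I+\epsilon_n\mathsf A)Y^+|\ge(1+\mu_1\epsilon_n)|Y^+|,\qquad|(I+\epsilon_n\mathsf A)Y^-|\le(1+\mu_2\epsilon_n)|Y^-|.$$

For small $\delta$ and large $n$, recursion (22) therefore preserves the cone $|Y^-|\le|Y^+|$. Within the cone, it multiplies $|Y^+|$ by at least $1+\mu_1\epsilon_n/2$.

Since $\sum\epsilon_n=\infty$, the linear system has an unbounded solution from every sufficiently late starting time $n$. The starting points of its bounded solutions thus form a proper subspace $\mathcal N_n$ of the coordinate space of $\mathcal E_n$.

*Step 5: return to the algorithm.* Suppose that a trajectory from $\mathcal E_0$ has $\rho_n\to0$. By nonexpansiveness, $U_n$ stays within $O(1)+\sum_{k<n}\alpha_k|\rho_k|=o(t_n)$ of the trajectory with zero coordinates. Hence (18) eventually holds, and $D_n\to0$. By (19), $e_n$ and then $y_n$ are bounded. The trajectory therefore lies in $\mathcal N_n$ for all large $n$.

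Each step of the algorithm has a Lipschitz inverse on its image. Indeed, for fixed $\rho$, update (1) is the identity plus a map with Lipschitz constant at most $3\alpha_n<1$, and it is affine in $\rho$. Update (2) is inverted by subtraction. The preimage of each $\mathcal N_n$ in $\mathcal E_0$ is consequently a null set. Their countable union contains every initial condition in $\mathcal E_0$ for which $\rho_n\to\rho^*$. □

## Consequences for Common Stepsize Schedules

Let $c_-<c_+$, $\bar n=n+10$, and $\alpha_n=\bar n^{-a}$ with $1/2<a<1$. All schedules in Table 1 satisfy the stepsize assumption of (Suttle et al., 2021), so all of them succeed in ergodic games by Theorem 3. Theorems 1 and 4 separate them in general games.

| $\beta_n$ | $\theta$ | Convergence in all games with costs in $[c_-,c_+]$ |
|---|---|---|
| $\bar n^{-b}$, $a<b<1$ | $0$ | no |
| $\lambda/\bar n$, $\lambda(c_+-c_-)>\pi(1-a)$ | $(1-a)/\lambda$ | no |
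| $\lambda/\bar n$, $0<\lambda(c_+-c_-)<2(1-a)$ | $(1-a)/\lambda$ | yes |
| $1/(\bar n\log\bar n)$ | $\infty$ | yes |

*Table 1. Slow stepsizes for CARVI Q-learning. The last schedule requires no information about the game.*

## A. Appendix

This appendix states the published results used in the proofs.

### A.1. Values of Stochastic Games

**Lemma A.1.1** (Bewley and Kohlberg, 1976a,b). *For every finite game and every $\rho$, there are a vector $G(\rho)$ and $\gamma>0$ such that $\|T_\rho^N0-NG(\rho)\|=O(N^{1-\gamma})$.*

**Lemma A.1.2** (Mertens and Neyman, 1981). *In a finite zero-sum stochastic game, for every $\varepsilon>0$ there is $N_0$ with the following property. Each player has a strategy that guarantees the limit value up to $\varepsilon$, in expected average payoff, for every horizon $N\ge N_0$.*

### A.2. Nonexpansive Maps

**Lemma A.2.1** (Kohlberg, 1980). *If $F:\mathbb R^d\to\mathbb R^d$ is piecewise affine and nonexpansive in some norm, there are $q,G$ with $F(q+tG)=q+(t+1)G$ for all $t\ge0$.*

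**Lemma A.2.2** (Cominetti et al., 2014). *Let $F$ be a nonexpansive map of a normed space with a fixed point $Y^*$. If $Y_{k+1}=(1-\alpha_k)Y_k+\alpha_kFY_k$ with $\alpha_k\in[0,1]$, then*

$$\|FY_n-Y_n\|\le\frac{2\|Y_0-Y^*\|}{\sqrt{\pi\sum_{k<n}\alpha_k(1-\alpha_k)}}.$$

### A.3. Martingale Inequalities

Let $D_1,\dots,D_n$ be real martingale differences.

**Lemma A.3.1** (Freedman, 1975). *If $|D_j|\le1$, then $\mathbb E\exp\big(\sum_jD_j-\sum_j\mathbb E[D_j^2\mid\mathcal F_{j-1}]\big)\le1$.*

**Lemma A.3.2** (Hoeffding, 1963). *If $|D_j|\le b_j$ for constants $b_j$, then for every $x>0$,*

$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{j\le k}D_j\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_jb_j^2}\Big).$$

## References

Akian, M., Gaubert, S., and Hochart, A. (2015). Ergodicity conditions for zero-sum games. *Discrete and Continuous Dynamical Systems*, 35(9).

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3).

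Bai, Y., Jin, C., and Yu, T. (2020). Near-optimal reinforcement learning with self-play. In *Advances in Neural Information Processing Systems*.

Bewley, T. and Kohlberg, E. (1976a). The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1(3).

Bewley, T. and Kohlberg, E. (1976b). The asymptotic solution of a recursion equation occurring in stochastic games. *Mathematics of Operations Research*, 1(4).

Blackwell, D. and Ferguson, T. S. (1968). The big match. *Annals of Mathematical Statistics*, 39(1).

Borkar, V. S. (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press.

Chandak, S., Haque, S. U., and Bambos, N. (2025). Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. *arXiv:2503.18391*.

Cominetti, R., Soto, J. A., and Vaisman, J. (2014). On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 199.

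Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13(7).

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301).

Kar, A., Chandak, S., Singh, R., and Bhatnagar, S. (2026). $O(1/n)$ convergence rate for RVI Q-learning. *arXiv:2611.07676*.

Kohlberg, E. (1980). Invariant half-lines of nonexpansive piecewise-linear transformations. *Mathematics of Operations Research*, 5(3).

Lee, J. (2026). Dual-anchoring accelerates stochastic fixed-point iteration. *arXiv:2611.41468*.

Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72(1).

Mertens, J.-F. and Neyman, A. (1981). Stochastic games. *International Journal of Game Theory*, 10(2).

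Mondal, P. (2017). On zero-sum two-person undiscounted semi-Markov games with a multichain structure. *Advances in Applied Probability*, 49(3).

Saha, K., Deb, A., Jonsson, A., and Basu, D. (2026). Non-asymptotic convergence of average-reward Q-learning with options. *arXiv:2610.20347*.

Sorin, S. and Vigeral, G. (2016). Operator approach to values of stochastic games with varying stage duration. *International Journal of Game Theory*, 45.

Suttle, W., Zhang, K., Yang, Z., Liu, J., and Kraemer, D. (2021). Reinforcement learning for cost-aware Markov decision processes. In *International Conference on Machine Learning*.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16(3).

Vigeral, G. (2010). Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces. *ESAIM: Control, Optimisation and Calculus of Variations*, 16(4).

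Yu, H. and Heidt, I. (2026). Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. *arXiv:2610.10326*.

Yu, H., Wan, Y., and Sutton, R. S. (2025). Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. *arXiv:2512.06218*.

Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. *IEEE Transactions on Automatic Control*, 11.

Zurek, M. and Chen, Y. (2026). Optimal model-free learning in average-reward MDPs via Bellman sharpness. *arXiv:2612.02786*.
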